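\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\supI}{\overline{I}}
\newcommand{\infI}{\underline{I}}

\title{Greedy Covering and Random Lists\\ for Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short proofs are given for the enhanced covering lemma of Yang and Qiu and for
their characterization of the fixed-length rate-distortion region of two
correlated general sources with finite alphabets, under one uniformly bounded
average distortion criterion. Covering is done by a greedy rule. The saving in
rate usually obtained by binning a random codebook is obtained by a change of
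auxiliary variables, before any code is chosen. The only probabilistic
inequalities used are Markov's inequality and the union bound.
\end{abstract}

\section{Introduction}

Multiterminal source coding asks how far correlated sources can be compressed
when each encoder sees only its own source and a single decoder must meet a
fidelity requirement. For memoryless sources, the subject begins with the
theorems of Slepian and Wolf \cite{SW} and of Wyner and Ziv \cite{WZ}, and with
the Berger--Tung inner bound \cite{Berger}. For general sources, which need be
neither stationary nor ergodic \cite{Han}, Iwata and Muramatsu \cite{IM} treated
the Wyner--Ziv problem and Yang and Qiu \cite{YQmax} treated several encoders,
both under maximum distortion criteria. Yang and Qiu \cite{YQ} then strengthened
the covering lemma of \cite{IM} and characterized the two-terminal region under
one bounded average distortion criterion. Their covering lemma is proved by
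random coding. For the coding theorem they refer to the argument of
\cite{YQmax}, which must also show that quantization nearly preserves the
spectral inf-mutual information rate between the terminals.

Several later techniques give the same rates more directly. Yassaee, Aref and
Gohari \cite[Theorem~6]{YAG} combine random codebooks, random binning and
stochastic encoders and decoders, and apply Jensen's inequality to a product of
three random ratios. Song, Cuff and Poor \cite{SCP} use likelihood encoders and
soft covering for memoryless sources. Li and Anantharam
\cite[Section~IX]{LA} avoid binning by means of a generalized Poisson matching
lemma. Closest to this paper is the work of Anshu, Jain and Warsi
\cite[Theorem~4]{AJW}. They use the convex-split lemma to approximate each shared
random codebook by one with a planted codeword, and then locate the planted pair
inside two sub-blocks. Each of these proofs has to control the dependence between
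a random codebook and the word that an encoder selects from it.

The proof given here has no such step, because it has no random codebook. In
Section~\ref{sec:cover}, a greedy rule gives a covering inequality for one
bounded cost, and the enhanced covering lemma follows by a choice of the cost. In
Section~\ref{sec:msc}, each auxiliary variable is hidden in a list of independent
samples. The lists are again admissible auxiliary variables, and they carry so
little information about the sources that covering them already achieves the
required rates. Both results of \cite{YQ} are proved under their original
hypotheses, and no result from the literature is used.

\section{Covering Lemma}\label{sec:cover}

We begin with the statement to be proved. In \cite{YQ} the maps $f_n$ are allowed
to be random; here they are deterministic. Alphabets of random variables are
finite, except in Remark~\ref{rem:alphabets}.

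\begin{lemma}[Lemma 2 in \cite{YQ}]\label{le:enhanced}
For each $n$, suppose that $P_{U_nV_nW_n}=P_{U_nV_n}P_{W_n|V_n}$, and let
$A_n\subseteq\mathcal U_n\times\mathcal W_n$ and
$d_n:\mathcal U_n\times\mathcal W_n\to[0,D_0]$ be given, where $0<D_0<\infty$.
If $\Pr\{(U_n,W_n)\in A_n\}\to1$, then for every $\gamma>0$ there are maps
$f_n:\mathcal V_n\to\mathcal W_n$ with
\begin{gather}
|f_n(\mathcal V_n)|\le\ceil{e^{n(\supI(\bm V;\bm W)+\gamma)}},\label{eq:size}\\
\lim_{n\to\infty}\Pr\{(U_n,f_n(V_n))\in A_n\}=1,\label{eq:set}\\
\limsup_{n\to\infty}\bigl(E[d_n(U_n,f_n(V_n))]-E[d_n(U_n,W_n)]\bigr)\le0.
\label{eq:dist}
\end{gather}
\end{lemma}

The notation is as follows. For a pair $(V,W)$, put
\[
r_{VW}(v,w)=\frac{P_{VW}(v,w)}{P_V(v)P_W(w)},\qquad r(V;W)=r_{VW}(V,W),
\]
with $0/0=0$. If $V'\sim P_V$ and $W'\sim P_W$ are independent, then
\begin{equation}\label{eq:mean}
E[r_{VW}(V',W')]=1.
\end{equation}
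The spectral sup- and inf-mutual information rates \cite{Han} of the sequences
$\bm V=\{V_n\}$ and $\bm W=\{W_n\}$ are
\begin{align*}
\supI(\bm V;\bm W)&=\inf\bigl\{\alpha:\Pr\{r(V_n;W_n)>e^{n\alpha}\}\to0\bigr\},\\
\infI(\bm V;\bm W)&=\sup\bigl\{\alpha:\Pr\{r(V_n;W_n)<e^{n\alpha}\}\to0\bigr\}.
\end{align*}
We have $E[1/r(V;W)]\le1$ and $E[r(V;W)]\le E[1/P_V(V)]\le|\mathcal V|$, and
likewise with $W$ in place of $V$. Markov's inequality therefore gives
\begin{equation}\label{eq:range}
0\le\infI(\bm V;\bm W)\le\supI(\bm V;\bm W)
\le\limsup_{n\to\infty}\frac1n\ln\min\{|\mathcal V_n|,|\mathcal W_n|\}.
\end{equation}

All the covering in this paper is done by the next lemma.

\begin{lemma}\label{le:greedy}
Let $C,K,M$ be positive reals, let $P_{UVW}=P_{UV}P_{W|V}$, and let
$c:\mathcal U\times\mathcal W\to[0,C]$. There is a map
$f:\mathcal V\to\mathcal W$ with $|f(\mathcal V)|\le\ceil M$ and
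\[
E[c(U,f(V))]\le E[c(U,W)]+C\Bigl(\Pr\{r(V;W)>K\}+\frac KM\Bigr).
\]
\end{lemma}

\begin{proof}
We may discard the points $v$ of probability zero. Let
$\eta(v,w)=E[c(U,w)\mid V=v]$. The cost of a map $f$ is
$E[c(U,f(V))]=E[\eta(V,f(V))]$, and the gain that $w$ offers to $v$ is
\[
g_f(v,w)=\max\{\eta(v,f(v))-\eta(v,w),\,0\}.
\]
Start from a constant map $f$. As long as some $w$ has $E[g_f(V,w)]>C/M$,
reassign to $w$ all $v$ with $g_f(v,w)>0$. Such a step adds at most one point to
the image of $f$ and lowers the cost by $E[g_f(V,w)]>C/M$. Since the cost lies in
$[0,C]$, there are fewer than $M$ steps. The final map thus takes at most
$\ceil M$ values, and
\begin{align*}
E[c(U,f(V))]-E[c(U,W)]
&\overset{(a)}{\le}E[g_f(V,W)]\\
&\overset{(b)}{\le}C\Pr\{r(V;W)>K\}+K\sum_wP_W(w)E[g_f(V,w)]\\
&\overset{(c)}{\le}C\Pr\{r(V;W)>K\}+\frac{KC}{M}.
\end{align*}
Here (a) uses $E[c(U,W)]=E[\eta(V,W)]$, which comes from the Markov condition;
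(b) uses $0\le g_f\le C$ and the bound $P_{VW}\le KP_VP_W$ on the set where
$r_{VW}\le K$; and (c) holds because the procedure has stopped.
\end{proof}

\begin{remark}
Greedy selection, analyzed by comparing the best gain with an average gain, is a
standard device in set covering and submodular maximization \cite{Lovasz,NWF};
see also \cite{Young} for the related $k$-medians problem. The passage from $c$
to $\eta$ is taken from \cite{YQmax,YQ}. The asymptotic content of
Lemma~\ref{le:greedy} is the direct part of \cite[Theorem~5.5.1]{Han}, which is
proved there by random coding.
\end{remark}

To obtain Lemma~\ref{le:enhanced}, it is enough to charge a slowly growing
penalty for leaving $A_n$.

\begin{proof}[Proof of Lemma~\ref{le:enhanced}]
Let $K_n=e^{n(\supI(\bm V;\bm W)+\gamma/2)}$ and $M_n=e^{n\gamma/2}K_n$. (If
$\supI(\bm V;\bm W)=\infty$, then \eqref{eq:size} is void, and we take
$K_n=\max r_{V_nW_n}$ instead.) The positive numbers
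\[
\epsilon_n=\Pr\{(U_n,W_n)\notin A_n\}+\Pr\{r(V_n;W_n)>K_n\}+K_n/M_n
\]
tend to zero. Put $\lambda_n=\epsilon_n^{-1/2}$, and apply Lemma~\ref{le:greedy}
with $c(u,w)=d_n(u,w)+\lambda_n1\{(u,w)\notin A_n\}$ and $C=D_0+\lambda_n$. The
resulting map $f_n$ satisfies \eqref{eq:size} and
\[
E[d_n(U_n,f_n(V_n))]+\lambda_n\Pr\{(U_n,f_n(V_n))\notin A_n\}
\le E[d_n(U_n,W_n)]+D_0\epsilon_n+\sqrt{\epsilon_n}.
\]
Dropping the second term on the left gives \eqref{eq:dist}. Dropping the first
and dividing by $\lambda_n\to\infty$ gives \eqref{eq:set}.
\end{proof}

\section{Multiterminal Source Coding}\label{sec:msc}

Let $\mathcal X_1$ and $\mathcal X_2$ be finite sets. A pair of general sources
$(\bm X_1,\bm X_2)$ is an arbitrary sequence of random pairs
$(X_1^n,X_2^n)\in\mathcal X_1^n\times\mathcal X_2^n$. A fixed-length code
consists of two encoders $\phi_n^{(m)}$, $m=1,2$, each mapping $\mathcal X_m^n$
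to a finite set of messages, and a decoder $\psi_n$ mapping pairs of messages to
$\mathcal Y_1^n\times\mathcal Y_2^n$. Distortion is measured by arbitrary
functions
\[
d_n:\mathcal X_1^n\times\mathcal X_2^n\times\mathcal Y_1^n\times\mathcal Y_2^n
\to[0,D_0],
\]
where $0<D_0<\infty$ does not depend on $n$. A triple $(R_1,R_2,D)$ of reals is
\emph{$fa$-achievable} if some sequence of codes satisfies
\begin{gather*}
\limsup_{n\to\infty}\frac1n\ln|\phi_n^{(m)}(\mathcal X_m^n)|\le R_m,\qquad m=1,2,\\
\limsup_{n\to\infty}
E\bigl[d_n\bigl(X_1^n,X_2^n,\psi_n(\phi_n^{(1)}(X_1^n),\phi_n^{(2)}(X_2^n))\bigr)\bigr]\le D.
\end{gather*}

\begin{theorem}[Theorem 1 in \cite{YQ}]\label{th:main}
In this setting, $(R_1,R_2,D)$ is $fa$-achievable if and only if there are
sequences of random variables $\bm Z^{(m)}=\{Z_n^{(m)}\}$, $m=1,2$, and maps
$h_n=(h_n^{(1)},h_n^{(2)}):\mathcal Z_n^{(1)}\times\mathcal Z_n^{(2)}
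\to\mathcal Y_1^n\times\mathcal Y_2^n$ for which
\begin{gather}
P_{X_1^nX_2^nZ_n^{(1)}Z_n^{(2)}}
=P_{X_1^nX_2^n}P_{Z_n^{(1)}|X_1^n}P_{Z_n^{(2)}|X_2^n}\quad\text{for all }n,
\label{eq:markov}\\
\limsup_{n\to\infty}
E\bigl[d_n\bigl(X_1^n,X_2^n,h_n(Z_n^{(1)},Z_n^{(2)})\bigr)\bigr]\le D,
\label{eq:D}
\end{gather}
and, with $a_m=\supI(\bm X_m;\bm Z^{(m)})$ and
$b=\infI(\bm Z^{(1)};\bm Z^{(2)})$,
\begin{equation}\label{eq:rates}
R_1\ge a_1-b,\qquad R_2\ge a_2-b,\qquad R_1+R_2\ge a_1+a_2-b.
\end{equation}
\end{theorem}

Two applications of Lemma~\ref{le:greedy} would give the rates $(a_1,a_2)$. The
saving of $b$ comes from the following change of auxiliary variables.

\begin{lemma}\label{le:list}
Let $P_{X_1X_2Z_1Z_2}=P_{X_1X_2}P_{Z_1|X_1}P_{Z_2|X_2}$, and let $N_1,N_2$ be
positive integers. For $m=1,2$, form a list $W_m\in\mathcal Z_m^{N_m}$ by placing
$Z_m$ at a uniformly random position and filling the other positions with samples
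from $P_{Z_m}$. All these choices are independent of each other and of
$(X_1,X_2,Z_1,Z_2)$. Let $s(w_1,w_2)$ be a pair of entries, one from each list,
that maximizes $r_{Z_1Z_2}$, with ties broken by position. Then
$P_{X_1X_2W_1W_2}=P_{X_1X_2}P_{W_1|X_1}P_{W_2|X_2}$, and for every $t>0$,
\begin{align}
\Pr\{r(X_m;W_m)>2t\}&\le\Pr\{r(X_m;Z_m)>N_mt\}+\frac1t,\label{eq:hide}\\
\Pr\{s(W_1,W_2)\ne(Z_1,Z_2)\}&\le\Pr\{r(Z_1;Z_2)<t\}+\frac{N_1N_2-1}{t}.
\label{eq:find}
\end{align}
\end{lemma}

\begin{proof}
The factorization holds because each $W_m$ is made from $Z_m$ with its own
independent randomness.

For \eqref{eq:hide}, omit the index $m$. For a list $w=(z_1,\dots,z_N)$,
\[
P_{W|X}(w|x)=\frac1N\sum_{i=1}^NP_{Z|X}(z_i|x)\prod_{j\ne i}P_Z(z_j).
\]
Averaging over $x$ gives $P_W(w)=\prod_jP_Z(z_j)$, and hence
\[
r_{XW}(x,w)=\frac1N\sum_{i=1}^Nr_{XZ}(x,z_i).
\]
Thus $r(X;W)=r(X;Z)/N+B$, where $B\ge0$ is the contribution of the $N-1$ added
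samples. By \eqref{eq:mean} we have $E[B]\le1$, so $\Pr\{B>t\}\le1/t$, and
\eqref{eq:hide} follows.

For \eqref{eq:find}, condition on the positions of $Z_1$ and $Z_2$. If
$r(Z_1;Z_2)\ge t$ and $s$ errs, then $r_{Z_1Z_2}\ge t$ at one of the other
$N_1N_2-1$ pairs of positions. Each such pair contains an added sample, so its
two entries are independent, with laws $P_{Z_1}$ and $P_{Z_2}$. By
\eqref{eq:mean} and Markov's inequality, it reaches $t$ with probability at most
$1/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Converse part.} Given codes that achieve $(R_1,R_2,D)$, let
$Z_n^{(m)}=\phi_n^{(m)}(X_m^n)$, with alphabet $\phi_n^{(m)}(\mathcal X_m^n)$,
and let $h_n=\psi_n$. Then \eqref{eq:markov} and \eqref{eq:D} hold. By
\eqref{eq:range}, $a_m\le R_m$ and $b\ge0$, which gives \eqref{eq:rates}.

\medskip
\emph{Direct part.} Write $X_m,Z_m$ for $X_m^n,Z_n^{(m)}$. We first check that
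\eqref{eq:rates} forces $R_m\ge0$. The numbers $a_m$ are finite by
\eqref{eq:range}. By \eqref{eq:markov},
$P_{X_1Z_2Z_1}=P_{X_1Z_2}P_{Z_1}r_{X_1Z_1}$, so
\[
E\Bigl[\frac{r(Z_1;Z_2)}{r(X_1;Z_1)}\Bigr]
\le\sum_{z_1,z_2}P_{Z_1}(z_1)P_{Z_2}(z_2)\,r_{Z_1Z_2}(z_1,z_2)=1.
\]
For each $\delta>0$ it follows that
$r(Z_1;Z_2)\le e^{n\delta}r(X_1;Z_1)\le e^{n(a_1+2\delta)}$ with probability
tending to one. Hence $b\le a_1$ and $R_1\ge0$. In the same way, $R_2\ge0$.

Fix $\gamma>0$, and form the lists $W_1,W_2$ of Lemma~\ref{le:list} with
\[
N_m=\ceil{e^{n(a_m-R_m-2\gamma)}}.
\]
The three inequalities in \eqref{eq:rates} bound the three terms in
\[
N_1N_2-1=(N_1-1)+(N_2-1)+(N_1-1)(N_2-1)\le3e^{n(b-2\gamma)}.
\]
Therefore \eqref{eq:find}, with $t=e^{n(b-\gamma)}$, shows that
\[
\epsilon_n^{(0)}:=\Pr\{s(W_1,W_2)\ne(Z_1,Z_2)\}\to0.
\]
Next let $K_m=2e^{n(R_m+3\gamma)}$ and $M_m=e^{n(R_m+4\gamma)}$. For $t=K_m/2$ we
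have $N_mt\ge e^{n(a_m+\gamma)}$ and $t\to\infty$, so \eqref{eq:hide} shows that
\[
\epsilon_n^{(m)}:=\Pr\{r(X_m;W_m)>K_m\}+K_m/M_m\to0,\qquad m=1,2.
\]

Now cover the lists, using the cost
\[
c(x_1,x_2,w_1,w_2)=d_n\bigl(x_1,x_2,h_n(s(w_1,w_2))\bigr).
\]
Lemma~\ref{le:greedy}, applied to $U=(X_1,X_2,W_2)$, $V=X_1$, $W=W_1$, gives a map
$f_1$ with at most $\ceil{M_1}$ values. Applied to $U=(X_1,X_2)$, $V=X_2$,
$W=W_2$ and the cost $c(x_1,x_2,f_1(x_1),w_2)$, it gives a map $f_2$ with at most
$\ceil{M_2}$ values. Both Markov conditions come from the factorization in
Lemma~\ref{le:list}. Encoder $m$ sends the index of $f_m(X_m)$ in the image of
$f_m$, and the decoder applies $h_n\circ s$ to the two lists so named. The
average distortion of this code is
\begin{align*}
E[c(X_1,X_2,f_1(X_1),f_2(X_2))]
&\le E[c(X_1,X_2,f_1(X_1),W_2)]+D_0\epsilon_n^{(2)}\\
&\le E[c(X_1,X_2,W_1,W_2)]+D_0\bigl(\epsilon_n^{(1)}+\epsilon_n^{(2)}\bigr)\\
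&\le E\bigl[d_n(X_1,X_2,h_n(Z_1,Z_2))\bigr]
+D_0\bigl(\epsilon_n^{(0)}+\epsilon_n^{(1)}+\epsilon_n^{(2)}\bigr).
\end{align*}
By \eqref{eq:D}, the triple $(R_1+4\gamma,R_2+4\gamma,D)$ is $fa$-achievable.

Finally, choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, the code built with
$\gamma=1/k$ has rates at most $R_m+5/k$ and distortion at most $D+1/k$. Using
that code for $n_k\le n<n_{k+1}$ achieves $(R_1,R_2,D)$.
\end{proof}

\begin{remark}
A list plays the part of a bin. The law of $(X_m,W_m)$ is the mixture that
appears in the convex-split lemma of Anshu, Devabathini and Jain \cite{ADJ}, and
\eqref{eq:find} is the usual packing estimate, called position-based decoding in
\cite{AJW}. The simplification lies in the use made of this mixture. In
\cite{AJW} it models an entire codebook, which must be shown to be almost
independent of the source in total variation. Here it is a single bin, which may
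remain strongly dependent on the source and is treated as an ordinary auxiliary
variable. For this reason the first-moment bound \eqref{eq:hide} is enough, and
there is no shared or private randomness to remove at the end. No improvement on
the finite-blocklength bounds of \cite{YAG,LA,AJW} is claimed.
\end{remark}

\begin{remark}\label{rem:alphabets}
The auxiliary alphabets were taken to be finite, as in the lemmas of \cite{YQ}.
The proof of Theorem~\ref{th:main} is unchanged if they are arbitrary measurable
spaces and $h_n,d_n$ are measurable. Indeed, since $X_m$ takes finitely many
values, $r_{X_mZ_m}(x,\cdot)=dP_{Z_m|X_m=x}/dP_{Z_m}$ exists whenever
$P_{X_m}(x)>0$, and
\[
r_{Z_1Z_2}(z_1,z_2)=\sum_{x_1,x_2}P_{X_1X_2}(x_1,x_2)\,
r_{X_1Z_1}(x_1,z_1)\,r_{X_2Z_2}(x_2,z_2)
\]
is a density of $P_{Z_1Z_2}$ with respect to $P_{Z_1}\times P_{Z_2}$. Sums over
auxiliary letters become integrals, and the procedure of Lemma~\ref{le:greedy}
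still stops after fewer than $M$ steps.
\end{remark}

\begin{thebibliography}{99}

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information
sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with
side information at the decoder,'' \emph{IEEE Trans. Inform. Theory}, vol.~22,
no.~1, pp.~1--10, 1976.

\bibitem{Berger}
T.~Berger, ``Multiterminal source coding,'' in \emph{The Information Theory
Approach to Communications}. New York: Springer-Verlag, 1977, pp.~171--231.

\bibitem{Han}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Berlin:
Springer, 2003.

\bibitem{IM}
K.~Iwata and J.~Muramatsu, ``An information-spectrum approach to rate-distortion
function with side information,'' \emph{IEICE Trans. Fundamentals}, vol.~E85-A,
no.~6, pp.~1387--1395, 2002.

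\bibitem{YQmax}
S.~Yang and P.~Qiu, ``An information-spectrum approach to multiterminal
rate-distortion theory,'' arXiv:cs/0605006, 2006.

\bibitem{YQ}
S.~Yang and P.~Qiu, ``An enhanced covering lemma for multiterminal source
coding,'' in \emph{Proc. IEEE Information Theory Workshop}, Chengdu, China,
Oct. 2006.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot
achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{SCP}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy
compression,'' arXiv:1408.4522, 2014.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via
the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{AJW}
A.~Anshu, R.~Jain, and N.~A. Warsi, ``A unified approach to source and message
compression,'' arXiv:1707.03619, 2017.

\bibitem{Lovasz}
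L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,''
\emph{Discrete Math.}, vol.~13, pp.~383--390, 1975.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations
for maximizing submodular set functions---I,'' \emph{Math. Programming},
vol.~14, pp.~265--294, 1978.

\bibitem{Young}
N.~E. Young, ``$K$-medians, facility location, and the Chernoff--Wald bound,''
in \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2000.

\bibitem{ADJ}
A.~Anshu, V.~K. Devabathini, and R.~Jain, ``Quantum communication using coherent
rejection sampling,'' \emph{Phys. Rev. Lett.}, vol.~119, 120506, 2017.

\end{thebibliography}

\end{document}
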